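# On Recursive Spectral Clustering: Steering the Eigenvector, and Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kannan, Vempala and Vetta proved that, on an $n$-vertex graph with an $(\alpha,\epsilon)$-clustering, recursive spectral clustering reaches conductance $\Omega(\alpha^2/\log^2\frac n\epsilon)$ at cost $O(\sqrt\epsilon\log\frac n\epsilon)$. We determine, up to constant factors, the worst-case cost at which their algorithm reaches a target conductance $\beta$. The result covers all $\alpha,\epsilon,\beta\in[n^{-c},c]$, for a small constant $c$, with $\beta$ outside a constant-factor window around $\alpha^2$. In this range their cost bound is tight, logarithm included, whenever $\epsilon\le\beta\le\alpha^2/\log^2 n$. The lower bounds hold for unweighted graphs and for every stopping rule. They follow from a general theorem: a small perturbation of a graph can force the algorithm to follow prescribed vertex orderings throughout the recursion, provided the best cuts in these orderings are unique and satisfy Cheeger's inequality with a constant factor to spare.

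## 1 Introduction

An $(\alpha,\epsilon)$-clustering partitions a graph into clusters of conductance at least $\alpha$ while cutting at most an $\epsilon$ fraction of the edge weight. Kannan, Vempala and Vetta [9] introduced this measure to evaluate a popular heuristic: sort the vertices by the second eigenvector, take the best cut in that order, and recurse. They showed that if an $(\alpha,\epsilon)$-clustering exists, then the heuristic, suitably stopped, finds a clustering of quality

$$\Big(\Omega\big(\alpha^2/\log^2\tfrac n\epsilon\big),\ O\big(\sqrt\epsilon\,\log\tfrac n\epsilon\big)\Big).\tag{1}$$

Their proof uses only one fact about the eigenvector, Cheeger's inequality. It would apply equally well if an adversary chose each cut subject to that inequality. Eigenvectors are far from arbitrary, and one might doubt that they can behave as badly as possible at logarithmically many successive levels of the recursion.

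In this paper we show that they can. Section 3 proves that the actual algorithm can be made to play the part of such an adversary. One prescribes a recursion tree and an ordering at each node. If the best cut in each ordering is unique and obeys Cheeger's inequality with a constant factor to spare, then adding vertices of tiny total weight forces the algorithm to make these cuts (theorem 3). All sizes and margins stay polynomial, which lets us pass to unweighted graphs (lemma 4).

In section 4 we use this to find the algorithm's worst-case trade-off between conductance and cost, in the range stated in the abstract (theorem 1). When $\epsilon\le\alpha^2/\log^2n$, the guarantee (1) sits at a corner of the trade-off curve. Lowering the target conductance all the way to $\epsilon$ saves only a constant factor in cost. Raising it by a factor $t^2$, up to $\alpha^2/100$, multiplies the cost by $\Theta(\min\{t,1/\alpha\})$ (corollary 2). This last statement includes an upper bound that goes beyond (1).

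The closest earlier lower bounds concern a single cut. Guattery and Miller [6] showed that a spectral cut can be polynomially worse than the optimum, and the idea of capturing the second eigenvector with a long path goes back to their examples. Gunluk and Oliveira [7] recently obtained polynomial gaps even when all eigenvectors are swept; see also [14] for bisection. A bad example for a recursive algorithm, under a different objective, appears in [11]. None of these gives the logarithmic factors in (1) or the joint dependence on $\alpha$ and $\epsilon$.

The hypercube shows that conductance $\beta$ can require cost $\Omega(\beta\log n)$ [1, 3], but there no algorithm can do better. Sharper forms of Cheeger's inequality are known [10], with bounds that depend on the number of clusters. Finally, eigenvectors are known to localize on small dangling sets [4, 15]. We use localization to control the order of all the other vertices.

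### 1.1 The Recursive Spectral Algorithm

A graph is a symmetric non-negative matrix $(a_{uv})$ indexed by $V$. The diagonal entries are *loops*. The *mass* of $v$ is $a(v)=\sum_u a_{uv}>0$. We write $a(S)=\sum_{v\in S}a(v)$ and $w(S,T)=\sum_{u\in S,v\in T}a_{uv}$. For $\emptyset\ne S\subsetneq P\subseteq V$, let

$$\phi(S,P)=\frac{w(S,P\setminus S)}{\min\{a(S),a(P\setminus S)\}},\qquad \phi(P)=\min_S\phi(S,P).$$

Singletons have conductance 1. The *cost* of a partition is the weight of its inter-cluster edges divided by $a(V)/2$. Logarithms are to base 2.

For a function $g$ on $P$, put

$$L_Pg(u)=\sum_{v\in P}a_{uv}(g(u)-g(v)),\qquad \mathcal E_P(g)=\sum_{\{u,v\}\subseteq P}a_{uv}(g(u)-g(v))^2,$$

and $\|g\|_P^2=\sum_{v\in P}a(v)g(v)^2$. An *eigenvector of $P$* is a non-zero solution of $L_Pg(v)=\lambda a(v)g(v)$. The second smallest eigenvalue $\lambda(P)\le2$ is the largest number for which $\mathcal E_P(g)\ge\lambda(P)\min_{m\in\mathbb R}\|g-m\|_P^2$ for all $g$. A *second eigenvector* has eigenvalue $\lambda(P)$ and satisfies $\sum_{v\in P}a(v)g(v)=0$. In this notation, Spectral Algorithm II of [9] reads as follows.

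```
Recursive Spectral Algorithm (on a piece P, initially V)
Sort P by a second eigenvector of P.
Split off a prefix S that minimizes φ(S,P).
Treat S and P \ S in the same way.
```

Prefixes are always non-empty and proper. By Cheeger's inequality [13], the chosen cut satisfies

$$\lambda(P)/2\le\phi(P)\le\phi(S,P)\le\sqrt{2\lambda(P)}.\tag{2}$$

## 2 How Good is the Guarantee?

A lower bound would say little if it merely exploited a poor decision about when to stop. We therefore let the algorithm stop wherever it likes, with hindsight.

**Definition 1.** *A* run *is a tree of pieces obtained by continuing the algorithm down to singletons. An* outcome *of the run is any partition of $V$ into pieces of the run.*

Every stopping rule produces an outcome. The simplest is the *threshold rule*, which keeps a piece intact if its cut has conductance at least $\tau$. By (2), the threshold $\tau=2\sqrt\beta$ gives clusters of conductance at least $\beta$.

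**Problem 1.** *Find the least number $F=F(\alpha,\epsilon,\beta,n)$ such that every run, on every graph with at most $n$ vertices and an $(\alpha,\epsilon)$-clustering, has an outcome that is a $(\beta,F)$-clustering.*

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $n$ and all $\alpha,\epsilon,\beta\in[n^{-c},c]$.*

*(i) If $\beta\le\alpha^2/100$, then*
$$F=\Theta\left(\min\big\{1,\sqrt\beta\log n\big\}\cdot\min\Big\{1,\ \sqrt{\frac\epsilon\beta}+\frac{\sqrt\epsilon\,\log n}{\alpha}\Big\}\right).$$

*(ii) If $\beta\ge C\alpha^2$, then $F=\Theta(\min\{1,\sqrt\beta\log n\})$.*

*The upper bounds are achieved by the threshold rule with $\tau=2\sqrt\beta$. The lower bounds hold for every run on certain unweighted simple graphs.*

The cost $O(\min\{1,\sqrt\beta\log n\})$ is achieved on every graph. So the second factor in (i) measures what the algorithm gains from the existence of a good clustering. By (ii), it gains nothing in the worst case once the target exceeds $C\alpha^2$. Substituting in (i) gives the picture around (1).

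**Corollary 2.** *In the setting of Theorem 1, suppose that $\epsilon\le\alpha^2/\log^2n$. Then*

- *$F=\Theta(\sqrt\epsilon\log n)$ for $\epsilon\le\beta\le\alpha^2/\log^2n$;*
- *$F=\Theta(\min\{t,1/\alpha\}\sqrt\epsilon\log n)$ for $\beta=t^2\alpha^2/\log^2n$ with $1\le t\le\frac1{10}\log n$.* □

Thus the factor $\log^2n$ in (1) can be removed when $\alpha$ is a constant. As $\alpha\to0$, no unbounded improvement of the conductance is possible at the same order of cost.

## 3 Steering the Algorithm

We first describe the behavior that we wish to impose.

**Definition 2.** *Let $G$ satisfy $a_{vv}\ge1$ for all $v$, and $a(V)\le N$. An* $N$-script *for $G$ is a binary tree of non-empty sets with root $V$, in which the children of each internal node partition it, such that:*

1. *$\lambda(P)\ge1/N$ for every node $P$ with $|P|\ge2$.*
2. *If $S$ is a child of $P$, then $\phi(S,P)\le10^{-4}\sqrt{\lambda(P)}$.*
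3. *If $S$ is a child of $P$, then $P$ has an ordering in which $S$ is a prefix and every other prefix has conductance at least $\phi(S,P)+1/N$.*

The parameter $N$ only measures precision. Suppose the loops are positive, the nodes are connected, and each cut is the unique best cut of some ordering. Then, after scaling the weights, everything except condition 2 holds for all large $N$.

Call a cut of a piece *forced* if every second eigenvector strictly separates its two sides and, however ties are broken, every other prefix cut has larger conductance. Every run that reaches the piece then makes this cut.

**Theorem 3.** *Let $N$ be sufficiently large, and let an $N$-script for $G$ be given. There is a graph $G'$ on at most $N^2$ vertices, including $V$, with the following properties.*

*(a) The masses of the vertices of $V$, and the weights between distinct vertices of $V$, are as in $G$. The new vertices have total mass at most $N^{-2}$. Each has mass $\Omega(N^{-21})$, at least $3/5$ of which is its loop.*

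*(b) Each node $P$ has a set $P^+$ with $P^+\cap V=P$, and $V^+$ is the vertex set of $G'$. For internal $P$, the children can be named $S,T$ so that $P^+$ is a disjoint union $X_P\cup S^+\cup T^+$. The cut $(X_P\cup S^+,\,T^+)$ of $P^+$ and the cut $(X_P,\,S^+)$ of $X_P\cup S^+$ are both forced, and both have conductance less than $1/8$.*

*(c) For an absolute constant $K\ge30$, property (b) persists if each non-zero entry of $G'$ is increased by at most $N^{-K}$.*

The set $X_P$ will be a light path, which we call the *lever* of $P$. It is long enough to capture the second eigenvector, yet too short to offer a cheap cut. The values of the eigenvector on $P$ are then only a faint response to the lever, and we can shape this response freely. Since the algorithm sees only the order of the values, their faintness does not matter. Two further devices keep the levers from interfering. *Tethers* hold a lever still until its turn comes. After its turn, it is attached so weakly that the algorithm discards it.

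**Proof.** Put $M=N^5$ and $R=N^{20}$. Call the vertices of $V$ *old*. For a leaf, set $P^+=P$. For an internal node with children $S,T$, named so that $a(S)\le a(T)$, set $P^-=S^+\cup T^+$ and $P^+=X_P\cup P^-$.

We specify the masses and the non-loop edges, and let the loops take up the remainder. The levers are built from the leaves upward, with two invariants:

- Each lever has mass at most $9N/M$ and at most $32\sqrt N+1$ vertices.
- The non-loop weight at each vertex is at most its mass.

There are fewer than $N$ levers. So at all times there are at most $N^2$ vertices, and the new ones have total mass at most $N^{-2}$.

*The lever of $P$.* Write $\lambda=\lambda(P)$ and set

$$\ell=\lceil30/\sqrt\lambda\,\rceil,\qquad\mu=\frac1{32\ell^2}.$$

Then $22\le\ell\le32/\sqrt\lambda\le32\sqrt N$, and $\mu=\Omega(1/N)$.

Order $P$ as in condition 3, with $S$ first. Insert the new vertices of $S^+$ just after the first vertex of $S$, and those of $T^+$ just before the last vertex of $T$. (A child with one vertex has no new vertices.) Give the $j$th vertex of $P^-$ the value $f=-1-j\mu/(4N^2)$, so that $-1-\mu/4\le f\le-1$.

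We want $f$ to extend to an eigenvector with eigenvalue $\mu$. Its defect at $v\in P^-$ is

$$b(v)=L_{P^-}f(v)-\mu a(v)f(v).$$

Since $|L_{P^-}f(v)|\le\mu a(v)/4$, we have $\frac34\mu a(v)\le b(v)\le\frac32\mu a(v)$. Let $I=\sum_{T^+}b(v)$ and $I'=\sum_{S^+}b(v)$. Then $\frac34\mu\le I\le N$. Also $I'\le3I$, because $a(S^+)\le\frac32a(T^+)$.

The lever is a path $x_0,\dots,x_\ell$ with values $f(x_i)=M+iR$. Define

$$a(x_0)=\frac{8I}M,\qquad a(x_i)=\frac{16I}R\quad(0<i<\ell),$$

$$J_i=I-\mu\sum_{j<i}a(x_j)f(x_j)\quad(0\le i\le\ell),\qquad a(x_\ell)=\frac{J_\ell+I'}{\mu f(x_\ell)}.$$

It has three kinds of edges.

- *Path edges.* The edge $x_{i-1}x_i$ has weight $J_i/R$.
- *Control edges.* Each $v\in T^+$ is joined to $x_0$ with weight $b(v)/(f(x_0)-f(v))$. Each $v\in S^+$ is joined to $x_\ell$ with weight $b(v)/(f(x_\ell)-f(v))$.
- *Tethers.* Unless $P$ is the root, each $x_i$ is joined with weight $a(x_i)/4$ to an old vertex in the sibling of $P$.

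The tethers of $X_P$ leave $P^+$, and no edge added later lies inside $P^+$.

We now check the invariants. We have

$$\sum_{j<\ell}a(x_j)f(x_j)\le8I+16I\sum_{j=1}^{\ell-1}\big(j+\tfrac12\big)=8I\ell^2.$$

Together with $\ell R\le f(x_\ell)\le2\ell R$, this gives

$$\tfrac34I\le J_i\le I,\qquad a(x_\ell)\ge\frac{16\ell(J_\ell+I')}R,\qquad\sigma:=\sum_{i\ge1}a(x_i)\le\frac{144\,\ell I}R.\tag3$$

Hence $a(X_P)\le9I/M\le9N/M$, and every $x_i$ has mass $\Omega(1/(NR))$.

The non-loop weight inside $P^+$ is at most $I/(M+1)+I/R\le I/M$ at $x_0$. It is at most $2I/R$ at an interior vertex of the path, and at most $(J_\ell+I')/R$ at $x_\ell$. In each case this is at most one eighth of the mass. A control edge to $v\in P^-$ has weight at most $a(v)/M$. So a new vertex never has more than a fraction $\frac18+\frac14+\frac NM\le\frac25$ of its mass on non-loop edges. At an old vertex the new edges weigh at most $N^{-2}$, which its loop can supply. This verifies the invariants and proves (a).

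**Claim 1.** *The function $f$ is a second eigenvector of $P^+$, with eigenvalue $\mu$. The third eigenvalue is at least $2\mu$.*

At $v\in P^-$, the control edge contributes $-b(v)$ to $L_{P^+}f(v)$ and cancels the defect. For $i<\ell$ we have $L_{P^+}f(x_i)=J_i-J_{i+1}=\mu a(x_i)f(x_i)$. Finally, $L_{P^+}f(x_\ell)=J_\ell+I'=\mu a(x_\ell)f(x_\ell)$. So $\mu$ is an eigenvalue, and it suffices to bound the third.

Let $g$ satisfy the two constraints $g(x_\ell)=0$ and $\sum_{v\in P}a(v)g(v)=0$. Let $E_1,\dots,E_4$ be the contributions to $\mathcal E_{P^+}(g)$ of, respectively, the old edges, the tethers, the control edges of $x_0$, and the path edges of $X_P$. First, $\|g\|_P^2\le E_1/\lambda$.

Each new $x\in P^-$ is tethered to an old vertex $v\in P$. Since $a(v)\ge1$,

$$a(x)g(x)^2\le8\cdot\tfrac{a(x)}4\,(g(x)-g(v))^2+2a(x)\|g\|_P^2.$$

Summing, we get $\|g\|_{P^-}^2\le2E_1/\lambda+8E_2$.

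The control edges of $x_0$ have total weight at least $I/(M+2)\ge a(x_0)/9$. Therefore

$$a(x_0)g(x_0)^2\le9\sum_{v\in T^+}a_{x_0v}\,g(x_0)^2\le18E_3+\tfrac{18}M\|g\|_{P^-}^2.$$

By Cauchy–Schwarz and (3), $g(x_i)^2\le(\ell-i)\frac{4R}{3I}E_4$. Thus $\sum_{0<i<\ell}a(x_i)g(x_i)^2\le11\ell^2E_4$. Altogether,

$$\|g\|_{P^+}^2\le\tfrac4\lambda E_1+16E_2+18E_3+11\ell^2E_4\le\frac{\mathcal E_{P^+}(g)}{2\mu}.$$

The claim follows from the Courant–Fischer theorem.

**Claim 2.** *The cut $(X_P\cup S^+,T^+)$ is forced. Its conductance is less than $1/8$, and it beats every other prefix by at least $1/(2N)$.*

By Claim 1 the order is, up to reversal, $x_\ell,\dots,x_0$ followed by our ordering of $P^-$.

Let $U$ be a prefix that strictly contains $X_P$. Then $U\cap V$ is a prefix of $P$, and it equals $S$ only when $U=X_P\cup S^+$. Passing from $\phi(U\cap V,P)$ to $\phi(U,P^+)$ adds at most $N^{-2}$ to the numerator and to the denominator. The denominator is at least 1 and the ratio is at most 1, so the ratio changes by at most $N^{-2}$. Condition 3 now handles these prefixes.

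By (3), a prefix $\{x_i,\dots,x_\ell\}$ with $i\ge1$ has conductance at least $1/(192\ell)\ge\sqrt\lambda/6144$. The prefix $X_P$ has conductance at least $(a(x_0)/9)/(9I/M)=8/81$. By condition 2, our cut has conductance at most $10^{-4}\sqrt\lambda+N^{-2}$. Since $1/N\le\lambda\le2$, the claim follows.

**Claim 3.** *In the piece $Q=X_P\cup S^+$, the cut $(X_P,S^+)$ is forced and has conductance at most $M/R$.*

Write $X=X_P$. The only edges between $X$ and $S^+$ are the control edges of $x_\ell$. They satisfy

$$a_{x_\ell v}\le\frac{a(v)}R,\qquad 0<s:=\sum_{v\in S^+}a_{x_\ell v}\le\frac I{7R},\tag4$$

because $s\le I'/(\ell R)$. So the cut has conductance $\phi_0=s/a(X)\le M/R$.

For some $\gamma=\Omega(1/N)$, every function $u$ on $S^+$ of mass-weighted mean zero satisfies

$$\mathcal E_{S^+}(u)\ge\gamma\|u\|_{S^+}^2.\tag5$$

This follows from Claim 1 if $S$ is internal, and from condition 1 if $S$ is a leaf.

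We first show that every other cut of $Q$ is worse. Let $U\ne X$ be non-empty with $a(U)\le a(Q)/2$. Put $W=U\cap S^+$ and $Y=U\cap X$. Since $a(W)\le\frac23a(S^+)$, applying (5) to the centered indicator of $W$ gives $w(W,S^+\setminus W)\ge\gamma a(W)/3$. Hence

$$w(U,Q\setminus U)\ge\big(\tfrac\gamma3-\tfrac1R\big)a(W)+w(Y,Q\setminus Y).$$

The first term is at least $\phi_0a(W)$, strictly so if $W\neq\emptyset$. The second equals $\phi_0a(Y)$ if $Y\in\{\emptyset,X\}$. Otherwise it is larger, since every path edge is heavier than $s$. Thus $\phi(U,Q)>\phi_0$.

It remains to show that a second eigenvector $g$ of $Q$ strictly separates $X$ from $S^+$. By (2), its eigenvalue $\nu$ is at most $2\phi_0\le\gamma/2$. On $S^+$ write $g=\bar g+u$, where $\bar g$ is the mass-weighted mean. Choose the sign of $g$ so that $\Delta=g(x_\ell)-\bar g\ge0$. At $v\in S^+$,

$$L_{S^+}u(v)+a_{x_\ell v}(u(v)-\Delta)=\nu a(v)(u(v)+\bar g).$$

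Multiply by $u(v)$ and sum. By (4) and (5),

$$\frac\gamma2\|u\|_{S^+}^2\le\Delta\sum_va_{x_\ell v}|u(v)|\le\frac\Delta R\sqrt{a(S^+)}\;\|u\|_{S^+}.$$

All masses are $\Omega(1/(NR))$, so $|u(v)|\le O(N^2/\sqrt R)\,\Delta\le\Delta/2$ for every $v\in S^+$. Consequently, $J=\sum_va_{x_\ell v}(\Delta-u(v))$ lies between $s\Delta/2$ and $3s\Delta/2$.

Summing the eigenvector equation over $x_i,\dots,x_\ell$ gives

$$a_{x_{i-1}x_i}\big(g(x_{i-1})-g(x_i)\big)=J-\nu\sum_{j\ge i}a(x_j)g(x_j)\qquad(1\le i\le\ell).\tag6$$

Let $m=\max_X|g|$. As $g$ has mean zero on $Q$, we have $|\bar g|\le m/N^2$. Now (3), (4) and (6) yield

$$m\le\Delta+\frac m{N^2}+\frac{4\ell R}{3I}\Big(\frac{3s\Delta}2+\nu\sigma m\Big)\le O(\ell)\,\Delta+O(N^{-2}+\ell^2\nu)\,m.$$

Since $\ell^2\nu=O(NM/R)$ is small, $m=O(\ell\Delta)$. In particular $\Delta>0$, for otherwise $g=0$. Using $\nu\le2s/a(x_0)$, we obtain

$$\nu\sigma m=O(\ell^2M/R)\,s\Delta<s\Delta/2\le J.$$

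So the right side of (6) is positive, and $g(x_0)>\dots>g(x_\ell)>\max_{S^+}g$. This proves the claim, and with it (b).

For (c), we use the theorems of Weyl and of Davis and Kahan [5]. Suppose a symmetric matrix has a simple eigenvalue at distance at least $\mu$ from the others, and is perturbed by a symmetric matrix of norm $\delta\le\mu/4$. Then each eigenvalue moves by at most $\delta$, and the corresponding unit eigenvector moves by $O(\delta/\mu)$.

Apply this to $D^{-1/2}L_{P^+}D^{-1/2}$, where $D$ is the diagonal matrix of masses. The masses, $\mu$, and the gaps between values of $f$ are all at least $N^{-O(1)}$, while the masses and $|f|$ are at most $N^{O(1)}$. Hence the eigenvalues, the entries of the suitably scaled second eigenvector, and all conductances change by at most $N^{O(1)-K}$. For large $K$ the order is unchanged, and the cut of Claim 2 remains forced.

The proof of Claim 3 used only the pattern of edges, the lower bound on the path weights, the bounds (4) and (5), and bounds on the masses. The pattern is unchanged and the path weights only increase. The other bounds have slack or are needed only up to constant factors. So that proof still applies, and Theorem 3 follows. □

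### 3.1 Removing the weights

Property (c) allows us to round the weights to integers, as is also done in [7]. We then replace each vertex by an expander. Random Cayley graphs, as in [2], are convenient.

**Lemma 4.** *Let $G$ have integer entries less than $2^t$, with $a_{vv}\ge\max\{a(v)/2,\,8t\}$ for all $v$. Write $\hat P=P\times\{0,1\}^t$. There is an unweighted simple graph on $\hat V$ such that:*

1. *Passing from sets $S$ to sets $\hat S$ multiplies all masses and cut weights by $2^t$.*
2. *$\phi(\hat P)\ge\min\{\phi(P),1/8\}$ for every $P$.*
3. *If a cut $(S,T)$ of $P$ is forced and has conductance less than $1/8$, then $(\hat S,\hat T)$ is forced in $\hat P$.*

**Proof.** Choose sets $\Gamma_{uv}=\Gamma_{vu}\subseteq\mathbb F_2^t$ of size $a_{uv}$, and join $(u,\xi)$ to $(v,\xi')$ when $\xi+\xi'\in\Gamma_{uv}$. This gives property 1.

We choose $\Gamma_{vv}$ among the non-zero vectors so that each non-trivial character sums to at most $a_{vv}/2$ over it. Such a set exists. Indeed, by Hoeffding's inequality for sampling without replacement [8], a random set fails with probability at most $2^te^{-a_{vv}/8}<1$. The edges inside the fibre over $v$ then have Laplacian gap at least $a_{vv}/2\ge a(v)/4$.

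The functions on $\hat P$ that are constant on fibres form an invariant subspace with the same eigenvalues as $P$. On its orthogonal complement, all eigenvalues are at least $1/4$.

Let $U\subseteq\hat P$ contain a fraction $p_v$ of the fibre over $v$. Put $\rho=\sum_va(v)p_v(1-p_v)$. Let $U_\omega=\{v:p_v>\omega\}$, with $\omega$ uniform in $(0,1)$. The edges between two fibres form perfect matchings, and $U$ cuts at least $2^t|p_u-p_v|$ edges of each. Adding the edges inside fibres, we get

$$2^{-t}\,w(U,\hat P\setminus U)\ge\mathbb E\,w(U_\omega,P\setminus U_\omega)+\rho/4.$$

The expected mass of the symmetric difference of $U$ and $\hat U_\omega$ is $2^t\cdot2\rho$. Therefore

$$2^{-t}\min\{a(U),a(\hat P\setminus U)\}\le\mathbb E\min\{a(U_\omega),a(P\setminus U_\omega)\}+2\rho.$$

These two inequalities give property 2.

For property 3, note that $\lambda(P)<1/4$ by (2). So every second eigenvector of $\hat P$ is lifted from $P$, and it strictly separates $\hat S$ from $\hat T$. If $U$ is a prefix of its order, then each $U_\omega$ is empty, is all of $P$, or is a prefix of $P$ under some tie-breaking. The two inequalities show that $U$ is strictly worse than $\hat S$ when $\rho>0$. When $\rho=0$, the set $U$ is a lifted prefix and the hypothesis applies directly. □

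## 4 The Performance of Spectral Clustering

We now prove Theorem 1. The constant $c$ is chosen sufficiently small, and then $n$ sufficiently large.

### 4.1 Worst-case examples

With Theorem 3 in hand, we no longer have to compute eigenvectors. We only need a well-clustered graph with an expensive script.

The script has two phases. In the first, each of about $\log n$ levels spends its allowance of roughly $\sqrt\epsilon$ on breaking a fraction $\sqrt\epsilon/\alpha$ of the clusters in half. Each half is a hypercube. The second phase takes these hypercubes apart, in about $\log n$ levels of cuts of conductance roughly $\sqrt\beta$.

**Proof (of the lower bounds).** We begin with (i). Set $c_1=10^{-6}$ and

$$\beta_0=\min\Big\{\beta,\frac c{\log^2n}\Big\},\qquad\eta=c\min\Big\{\epsilon,\beta_0,\frac{\alpha^2}{\log^2n}\Big\},$$

$$\theta=c_1\sqrt{\beta_0},\qquad\kappa=16\eta\log n,\qquad k=\lfloor c\log n\rfloor.$$

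Let $q=2^r$ be the least power of two that is at least $\alpha/(c_1\sqrt\eta)$. Then $\theta\ge\beta_0\ge\eta\ge n^{-3c}$, $\ q\ge k$ and $r\le2c\log n$.

A *point* is a triple $(x,y,z)\in\{0,1\}^k\times\{0,1\}^r\times\{0,1\}^k$. We also read $y$ as an integer in $\{1,\dots,q\}$. Each point has three vertices: a *main vertex* of mass 1, a *link* of mass $\kappa$, and a *flag* of mass $\eta$. The points with a given $(x,y)$ form a *block*. A block is *active* if $y\le k$. Its *partner* is then the block obtained by flipping the $y$th bit of $x$.

The edges are listed below. Parallel edges add.

- The main vertices of a block form a hypercube in $z$, with edge weight $\theta$.
- The main vertices of two partner blocks are joined by a complete bipartite graph with edge weight $4\alpha2^{-k}$. Those of an inactive block form a complete graph with the same edge weight.
- For each $z$, the links form a hypercube in $(x,y)$ with edge weight $\eta$. They also form a complete graph with edge weight $4\alpha\kappa2^{-k-r}$.
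- Each main vertex is joined to its link with weight $\eta$, and to its flag with weight $\eta\beta_0/2$.

These edges use at most a quarter of each mass. Loops supply the rest.

*A good clustering.* Take as clusters the main vertices of each pair of partners, the main vertices of each inactive block, the links with each given $z$, and the individual flags. The complete and complete bipartite graphs give every non-singleton cluster $\lambda\ge4\alpha$, and hence conductance at least $2\alpha$. Only edges of the last kind run between clusters, so the cost is at most $4\eta$.

*The script.* In the first phase, split the points on the bits of $x$, one at a time, and then on the bits of $y$. In the second phase, split each active block on the bits of $z$. The three vertices of a point always stay together.

**Claim 4.** *Every node $P$ has $\lambda(P)\ge\eta/25$. If $P$ lies within one block, then $\lambda(P)\ge\beta_0/9$.*

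Let $g$ be a function on $P$, and put $E=\mathcal E_P(g)$. Let $g_0,g_1,g_2$ be its values on the main vertices, links and flags. View these as functions on the points of $P$, with the Euclidean norm $|\cdot|$. Let $\Pi$ average over $z$ and $\Pi'$ over $(x,y)$, within $P$. Put $m=\Pi\Pi'g_0$, a constant.

A hypercube with unit weights has Laplacian gap 2. So

$$|g_0-m|\le|g_0-\Pi g_0|+|g_1-\Pi'g_1|+|g_0-g_1|\le\sqrt{\frac E{2\theta}}+\sqrt{\frac E{2\eta}}+\sqrt{\frac E\eta}\le3\sqrt{\frac E\eta}.$$

Within one block, $m=\Pi g_0$, and so $|g_0-m|^2\le E/(2\theta)\le E/\beta_0$. In both cases,

$$\|g-m\|_P^2\le2|g_0-m|^2+2\kappa|g_1-g_0|^2+2\eta|g_2-g_0|^2\le2|g_0-m|^2+32E\log n+\frac{4E}{\beta_0}.$$

As $32\log n\le1/\beta_0$, the claim follows.

Next we check condition 2 of Definition 2. The cut on the $j$th bit of $x$ separates partners only when $y=j$, which happens for a fraction $1/q$ of the points. The cuts on $y$ separate no partners. So each cut of the first phase has conductance at most

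$$4\alpha/q+\eta+4\alpha\kappa\le5c_1\sqrt\eta.$$

Each cut of the second phase has conductance at most $\theta=c_1\sqrt{\beta_0}$. By Claim 4, condition 2 holds in both phases.

Now scale the matrix so that its least non-zero entry is 1, and let $N=a(V)$. Then $1/(\eta\beta_0)\le N\le n^{O(c)}$. Condition 1 follows from Claim 4.

For condition 3, note that each cut $(S,T)$ has $a(S)=a(T)$ and connected sides. List $S$ by decreasing $w(v,T)/a(v)$, followed by $T$ by increasing $w(v,S)/a(v)$. A prefix $U\subsetneq S$ satisfies

$$w(U,P\setminus U)=w(U,T)+w(U,S\setminus U)\ge\phi(S,P)\,a(U)+1.$$

So its conductance is at least $\phi(S,P)+1/N$. The same holds for a suffix strictly inside $T$. We therefore have an $N$-script.

This script cuts every edge between main vertices that meets an active block. Hence the partition into its leaves has cost

$$\Omega\Big(\frac kq\,(\alpha+\theta k)\Big)=\Omega\left(\sqrt{\beta_0}\,\log n\cdot\Big(\sqrt{\frac\eta{\beta_0}}+\frac{\sqrt\eta\,\log n}\alpha\Big)\right).\tag7$$

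Here $\sqrt{\beta_0}\log n=\Theta(\min\{1,\sqrt\beta\log n\})$. If $\eta=c\epsilon$, the last factor is $\Omega(\sqrt{\epsilon/\beta}+\sqrt\epsilon\log n/\alpha)$. Otherwise it is $\Omega(1)$. So (7) is at least the bound claimed in (i).

*The final graph.* Apply Theorem 3. Round the non-zero entries up to multiples of $N^{-K}$, and multiply by $N^K$. The rounding changes each mass by a factor $1+O(N^{23-K})$. So every loop is still at least half of the mass, and after multiplication it is $\Omega(N^{K-21})$. Lemma 4 therefore applies with $t=O(\log N)$. It gives an unweighted simple graph on $N^{O(1)}=n^{O(c)}\le n$ vertices.

Lift the good clustering, adding the fibre of each new vertex as a cluster. All clusters have conductance at least $\alpha$, and the cost is at most $4\eta+O(N^{-2})\le\epsilon$.

By Theorem 3 and Lemma 4, every run makes the lifts of all the cuts in (b). Each piece that is split by one of these cuts contains the fibres of a flag and of its main vertex. The fibre of the flag has conductance at most $\beta_0/2+O(N^{-2})<\beta$ in that piece. So an outcome of conductance at least $\beta$ must make all these cuts, and its cost is at least a constant times (7). This proves the lower bound in (i).

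For (ii), take $C=4/c_1^2$ and

$$\beta_0=\beta,\qquad\eta=c\epsilon,\qquad\theta=c_1\sqrt\beta\ge2\alpha,\qquad k=\big\lfloor\min\{c\log n,\ 1/(8\theta)\}\big\rfloor.$$

Use a single block, consisting only of the hypercube of main vertices and their flags. Again, the edges use at most a quarter of each mass. The hypercube is a cluster of conductance at least $\theta$, and separating the flags from it costs at most $\eta$.

The script splits on the bits of $z$. The proof of Claim 4, with the terms for links omitted, gives $\lambda(P)\ge\beta/9$ at every node. The remaining verifications are unchanged. The resulting cost is $\Omega(\theta k)=\Omega(\min\{1,\sqrt\beta\log n\})$. □

### 4.2 A matching guarantee

We use Corollary 4 of [9] in the following form: on a graph with at most $n$ vertices and an $(\alpha,\epsilon)$-clustering, every run has an outcome of quality (1). We show that continuing past this outcome disturbs only a limited amount of mass. The argument is in the spirit of expander pruning [12].

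**Proof (of the upper bounds).** Let $\tau=2\sqrt\beta$. Suppose a set $U$ is split recursively by cuts of conductance at most $\tau$. Charge each cut to its side with fewer vertices. No vertex is charged more than $\log n$ times, so the weight cut is at most $\tau a(U)\log n$. Taking $U=V$ shows that the threshold rule has cost $O(\min\{1,\sqrt\beta\log n\})$. This proves (ii).

Now let $\beta\le\alpha^2/100$, so that $\tau\le\alpha/5$. Let $\mathcal P$ be an outcome of quality (1), and note that $\log\frac n\epsilon=O(\log n)$. Apply the threshold rule inside each piece of $\mathcal P$. The result refines the outcome of the threshold rule started at $V$, so it suffices to bound its cost.

Fix an $(\alpha,\epsilon)$-clustering. For $P\in\mathcal P$, let $C_P$ be a cluster that maximizes $a(C_P\cap P)$, and put $\rho_P=a(P\setminus C_P)$. Every other cluster holds at most half the mass of $P$. So $\phi(P)\rho_P$ is at most twice the weight of the inter-cluster edges inside $P$. Summing over $P$,

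$$\sum_P\rho_P\le\min\Big\{1,\ O\Big(\frac{\epsilon\log^2n}{\alpha^2}\Big)\Big\}\,a(V)=O\Big(\frac{\sqrt\epsilon\,\log n}\alpha\Big)\,a(V).\tag8$$

Starting from $P$, follow the heavier side of each cut until the threshold rule stops. Let $S_1,S_2,\dots$ be the lighter sides. Put $U_j=S_1\cup\dots\cup S_j$, and let $U_P$ be the union of all of them. Then $w(U_j,P\setminus U_j)\le\tau a(U_j)$ for every $j$.

**Claim 5.** $a(U_P)\le20\big(\rho_P+w(P,V\setminus P)/\alpha\big)$.

This is immediate if $\rho_P\ge a(P)/8$, so assume otherwise. Let $W$ be the first $U_j$ with mass at least $a(P)/4$, or $U_P$ if there is none. Then $a(U_P)\le4a(W)$ and $a(W)\le\frac58a(P)$. It follows that

$$a(C_P\setminus W)\ge\tfrac14a(P)\ge\tfrac25a(W),\qquad a(C_P\cap W)\ge a(W)-\rho_P.$$

Since $C_P$ has conductance at least $\alpha$,

$$\alpha\big(\tfrac25a(W)-\rho_P\big)\le w(C_P\cap W,\,C_P\setminus W)\le\tfrac\alpha5\,a(W)+w(P,V\setminus P).$$

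Rearranging proves the claim.

By Claim 5, (8) and (1), we have $\sum_Pa(U_P)=O(\sqrt\epsilon\log n/\alpha)\,a(V)$.

Every edge cut inside $P$ has an end in $U_P$, so these edges weigh at most $a(U_P)$. They also weigh at most $\tau a(U_P)(1+\log n)$: the cuts that split off the sets $S_j$ contribute $\tau a(U_P)$, and the charging argument handles the cuts inside them. Adding the cost of $\mathcal P$, the total cost is

$$O\Big(\sqrt\epsilon\log n+\min\{1,\sqrt\beta\log n\}\,\frac{\sqrt\epsilon\,\log n}\alpha\Big)=O\left(\min\{1,\sqrt\beta\log n\}\Big(\sqrt{\frac\epsilon\beta}+\frac{\sqrt\epsilon\,\log n}\alpha\Big)\right).$$

Together with the bound in the first paragraph, this gives (i). Theorem 1 is proved. □

## 5 Conclusion

One could hope to improve the guarantee (1) in two ways without changing the cuts that the algorithm makes:

- by using more about the eigenvector than Cheeger's inequality;
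- by stopping the recursion more cleverly.

In the range of Theorem 1, neither gains more than a constant factor. The upper bounds use only (2) and a fixed threshold, and they are optimal.

The theorem does not locate the transition between $\beta=\alpha^2/100$ and $\beta=C\alpha^2$, and it does not cover parameters below $n^{-c}$. Our unweighted examples have polynomially large degrees, and we do not know whether the same trade-off holds for graphs of bounded degree. The lower bounds also do not address variants that merge pieces or round the eigenvector differently.
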